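# Feedback Rates without Feedback in Restricted Multi-Way Relay Channels with Deterministic Uplinks and a Duty-Cycled Relay

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the restricted and separated $L$-user multi-way relay channel (MWRC) with a deterministic uplink, when the relay may listen in only a fraction $\alpha$ of the slots and picks them according to what it has heard. Ong and Johnson found the capacity region for $\alpha=1$. Three results show how far their formula extends. (i) For each $0<\alpha<1$, the formula with its uplink part scaled by $\alpha$ holds for all downlinks if and only if feedback does not enlarge the uplink region. As $\alpha\to0$, the uplink region per heard slot tends to the feedback capacity region, although the users use no feedback. (ii) When two of $L\ge3$ users share a binary adder and the others have their own noiseless links, the capacity region is found for every $\alpha\le1/2$ and every downlink. (iii) The scaled formula can fall short of capacity by a factor arbitrarily close to $\min\{L,1/\alpha\}$, and by no more.

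## I. Introduction

Whether a transmitter may react to what it receives has been a central question since Shannon introduced the two-way channel [1]. If it may not, the channel is called *restricted*, and independent inputs give the capacity region. If it may, the region can be larger [2]. This happens even for the binary multiplying channel [3], for which we know only of bounds [4]. Feedback also enlarges the capacity region of the binary adder multiple-access channel [5], to the Cover–Leung region [6], [7].

The same division appears in the multi-way relay channel (MWRC), in which $L$ users exchange messages through a relay [8]. Ong and Johnson found the capacity region for restricted users, any deterministic uplink and any separate downlink, first for two users [9] and then for any number [10]. Fong and Yeung showed that unrestricted users can do strictly better [11].

These results assume that the relay hears every slot. A half-duplex relay does not, and neither does a relay that sleeps to save energy. Work on restricted half-duplex two-way relaying fixes the schedule in advance [12], [13]. A random schedule can carry information of its own [14], which adds at most one bit per relay to the cut-set bound [15]. Adaptive sampling has been used to locate a transmission on an asynchronous point-to-point link [16]. With a fixed schedule, the formula of [10] carries over, with its uplink part multiplied by the listening fraction $\alpha$.

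In this paper, the relay chooses its schedule as it goes. We show that this brings the unrestricted problem back into the restricted one. The users transmit their responses to every possible feedback value, and the relay listens only to the right response. As a result, the restricted capacity regions for small $\alpha$ determine, by a limit, the capacity region of every deterministic common-output two-way channel.

For a binary adder, two candidate responses per symbol are enough. This gives an exact capacity region for $\alpha\le1/2$, with Cover–Leung rates in each heard slot. We also find the largest possible gain from adaptive listening. The same example shows that the largest possible gain from feedback on a deterministic uplink is a factor of $L$.

## II. Main Results

### A. Notation

Logarithms are to base 2, $h(\cdot)$ is the binary entropy function, and $\oplus$ is addition modulo 2. Bold letters denote sequences in time, and $Y^t=(Y_1,\dots,Y_t)$. A *cut* is a non-empty proper subset $\mathcal S$ of $[1:L]=\{1,\dots,L\}$. We write $\mathcal S^c$ for its complement and $X_{(\mathcal S)}=(X_j:j\in\mathcal S)$. For a set $\mathcal B$ of rate tuples $R=(R_1,\dots,R_L)$, let $a\mathcal B=\{aR:R\in\mathcal B\}$.

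### B. Channel Model

There are $L\ge2$ users and a relay (node 0), and all alphabets are finite. The uplink is a function $f:\mathcal X_1\times\dots\times\mathcal X_L\to\mathcal Y$. The downlink is a memoryless channel $p(y_1,\dots,y_L|x_0)$. In slot $t$, the relay sets a switch $A_t\in\{0,1\}$ and observes

$$Y_{0t}=\begin{cases}f(X_{1t},\dots,X_{Lt}),&A_t=1,\\ \star,&A_t=0,\end{cases}$$

where $\star\notin\mathcal Y$. A slot with $A_t=1$ is *heard*, and $\boldsymbol Y_0$ is the relay's *record*.

A code of length $n$ and duty cycle $\alpha$ has four parts:

1. independent messages $W_i$, uniform on sets $\mathcal W_i$;
2. codewords $\boldsymbol x_i(w_i)$, so that the users are restricted;
3. relay functions that choose $(A_t,X_{0t})$ from $Y_0^{t-1}$, with $\sum_tA_t\le\alpha n$ for every message tuple;
4. decoders with which each user $i$ estimates all other messages from $(W_i,\boldsymbol Y_i)$.

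A tuple $R\in\mathbb R_+^L$ is *achievable* if, for every $\eta>0$ and all large $n$, some code has $\log|\mathcal W_i|\ge n(R_i-\eta)$ for all $i$ and average error probability at most $\eta$. We use three sets of achievable tuples, all of which are closed.

- The *capacity region* $\mathcal C(\alpha)$ is that of the channel above.
- The *uplink region* $\mathcal U(\alpha)$ results when every decoder is given $\boldsymbol Y_0$ in place of $\boldsymbol Y_i$.
- The *feedback region* $\mathcal F$ results when there is no relay and all users see $Y_t=f(X_{1t},\dots,X_{Lt})$ after every slot. User $i$ chooses $X_{it}$ from $(W_i,Y^{t-1})$ and decodes from $(W_i,Y^n)$.

For $L=2$, $\mathcal F$ is the capacity region of the unrestricted two-way channel with common output $f$.

The region $\mathcal U(\alpha)$ grows with $\alpha$, and $\mathcal U(0)=\{0\}$. Concatenating two codes gives

$$\theta\,\mathcal U(\alpha)+(1-\theta)\,\mathcal U(\beta)\subseteq\mathcal U(\theta\alpha+(1-\theta)\beta),\qquad \alpha,\beta,\theta\in[0,1].\tag{1}$$

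### C. Main Results

Let $\mathcal P$ be the set of $R\in\mathbb R_+^L$ such that

$$\sum_{j\in\mathcal S}R_j\le H(Y|X_{(\mathcal S^c)},Q)\quad\text{for every cut }\mathcal S,$$

for some finite $Q$ and some $p(q)\prod_ip(x_i|q)$, where $Y=f(X_1,\dots,X_L)$. Let $\mathcal D$ be the set of $R\in\mathbb R_+^L$ such that, for some $p(x_0)$,

$$\sum_{j\ne i}R_j\le I(X_0;Y_i)\quad\text{for every }i\in[1:L].$$

Both sets are compact and convex. The theorem of [10], which we use without any bound on the alphabet of $Q$, states that $\mathcal C(1)=\mathcal P\cap\mathcal D$. A noiseless downlink gives $\mathcal U(1)=\mathcal P$. A schedule fixed in advance therefore yields $\alpha\mathcal P\cap\mathcal D$.

Let $u(\alpha)$, $c_P$ and $c_F$ be the largest $r$ for which $(r,\dots,r)$ lies in $\mathcal U(\alpha)$, $\mathcal P$ and $\mathcal F$, respectively.

**Theorem 1.** *For every deterministic uplink, every downlink and $0<\alpha\le1$,*

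$$\mathcal C(\alpha)=\mathcal U(\alpha)\cap\mathcal D,\qquad \alpha\mathcal P\subseteq\mathcal U(\alpha)\subseteq\alpha\mathcal F.\tag{2}$$

*(a) The sets $\alpha^{-1}\mathcal U(\alpha)$ grow as $\alpha$ decreases, and the closure of their union is $\mathcal F$. In particular, $u(\alpha)/\alpha\to c_F$ as $\alpha\to0$.*

*(b) For each $0<\alpha<1$, $\mathcal U(\alpha)=\alpha\mathcal P$ if and only if $\mathcal F=\mathcal P$. Likewise, $u(\alpha)=\alpha c_P$ if and only if $c_F=c_P$.*

The limit in (a) can be reached at a large duty cycle. For $L\ge3$, define the *adder uplink* by

$$f(x_1,\dots,x_L)=(x_1+x_2,\;x_3,\dots,x_L),\qquad x_1,x_2\in\{0,1\},$$

with addition over the integers. Put $g(e)=h(e)+1-e$. Let $\mathcal A$ be the set of $R\in\mathbb R_+^L$ such that

$$R_1\le h(\delta_1),\quad R_2\le h(\delta_2),\quad R_1+R_2\le g(e),\quad R_j\le\log|\mathcal X_j|\ \ (j\ge3),$$

for some $\delta_1,\delta_2\in[0,\tfrac12]$, where $e=\delta_1(1-\delta_2)+\delta_2(1-\delta_1)$.

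**Theorem 2.** *For the adder uplink, every downlink and $0<\alpha\le1/2$, we have $\mathcal U(\alpha)=\alpha\mathcal F=\alpha\mathcal A$. Hence the capacity region is*

$$\mathcal C(\alpha)=\alpha\mathcal A\cap\mathcal D.$$

If $|\mathcal X_j|\ge2$ for all $j$, this uplink has $c_P=0.75$ and $c_F=0.7911\ldots$, the latter attained at $\delta_1=\delta_2\approx0.2377$.

*Remark 1.* With $L=3$ and $|\mathcal X_3|=1$, user 3 is an ordinary multiple-access receiver. So a receiver that adaptively samples half of the outputs of the binary adder attains the whole feedback capacity region per sample, with no feedback link.

**Theorem 3.** *For every deterministic uplink,*

$$\mathcal F\subseteq L\mathcal P,\qquad\mathcal U(\alpha)\subseteq\min\{1,L\alpha\}\,\mathcal P.\tag{3}$$

*For every $L\ge2$ and $\eta>0$, there is a deterministic uplink with $c_P>0$ such that*

$$u(\alpha)\ge(1-\eta)\min\{1,L\alpha\}\,c_P\quad\text{for all }0<\alpha\le1.\tag{4}$$

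*This uplink also has $c_F\ge(1-\eta)Lc_P$.*

On such an uplink, a relay that hears one slot in $L$ supports almost the same common rate as a relay that hears them all. Section III proves the outer bounds in these theorems, and Section IV proves the inner bounds.

### D. The Half-Duplex Relay

Now drop the duty-cycle constraint. Let $\mathcal X_0$ contain an idle symbol $\circ$, and let $A_t=1$ exactly when $X_{0t}=\circ$. The users remain restricted and full-duplex.

Assume that all users have the same marginal downlink $p(y|x_0)$, with capacity $d>0$, and that $p(\cdot|\circ)$ is its capacity-achieving output distribution. An example is a binary symmetric downlink on which silence produces a fair coin. Let $c(d)$ be the largest achievable common rate, and put

$$\tau(d)=\frac1{c(d)}-\frac{L-1}{d}.$$

For the best fixed schedule, the corresponding quantity is $1/c_P$.

**Corollary 1.** *For such a downlink and any deterministic uplink with $c_P>0$,*

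$$c(d)=\max_{0\le\alpha\le1}\min\Big\{u(\alpha),\frac{(1-\alpha)d}{L-1}\Big\}.\tag{5}$$

*Moreover, $\tau(d)\to1/c_F$ as $d\to0$. If $c_F>c_P$, then $\tau(d)<1/c_P$ for every $d$. For the adder uplink, $\tau(d)=1/c_F$ whenever $d\le(L-1)c_F$.*

### E. A Special Case

Take $L=2$ and the binary multiplying uplink $f=x_1x_2$. Here $c_P\approx0.61695$, while $c_F>0.619$ [3]. Fixed schedules are therefore suboptimal on this uplink for every $0<\alpha<1$, and for every half-duplex downlink in Corollary 1. The function $c(d)$ determines the common-rate capacity of the unrestricted binary multiplying channel. Remark 2 gives an explicit three-slot scheme.

## III. Capacity Outer Bounds

Fix a code of any of the kinds above, with length $n\ge1/\eta$, sizes $\log|\mathcal W_j|\ge n(R_j-\eta)$, and error probability at most $\eta<1$. Put

$$R_j'=\max\{0,(1-\eta)(R_j-\eta)-\eta\},$$

so that $R'\to R$ as $\eta\to0$. Let $\mathcal S$ be a cut, and let $Z$ be the sequence from which some user outside $\mathcal S$ decodes. Fano's inequality bounds $I(W_{(\mathcal S)};Z|W_{(\mathcal S^c)})$ below by $(1-\eta)\sum_{j\in\mathcal S}\log|\mathcal W_j|-1$. Hence

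$$n\sum_{j\in\mathcal S}R_j'\le I(W_{(\mathcal S)};Z|W_{(\mathcal S^c)})\le H(Z|W_{(\mathcal S^c)}).\tag{6}$$

### A. Arbitrary Uplinks

A decoder that holds $\boldsymbol Y_0$ can compute $\boldsymbol X_0$ and simulate the downlink. Fixing the best realization of the simulated noise shows that $\mathcal C(\alpha)\subseteq\mathcal U(\alpha)$. Next, (6) with $\mathcal S^c=\{i\}$ gives

$$n\sum_{j\ne i}R'_j\le I(\boldsymbol X_0;\boldsymbol Y_i)\le nI(X_0;Y_i),$$

where $X_0$ has the time-averaged distribution of the relay's input. Thus $\mathcal C(\alpha)\subseteq\mathcal D$.

To see that $\mathcal U(\alpha)\subseteq\alpha\mathcal F$, take an uplink code of length $n=\lfloor k/\alpha\rfloor$. It has at most $k$ heard slots. The first $j-1$ heard outputs determine whether there is a $j$-th heard slot, and if so its position $t_j$.

Build a feedback code of length $k$ in which, at step $j$, user $i$ computes $t_j$ and sends $x_{it_j}(w_i)$. It sends a dummy symbol if $t_j$ does not exist. By induction on $j$, the outputs reproduce the record, so the same decoders apply. As $k\to\infty$, the rates are multiplied by $n/k\to1/\alpha$.

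For (3), let $\rho_i$ be the logarithm of the largest number of values that $f$ takes when only $x_i$ varies. In a feedback code, the past outputs and the other users' messages fix the other users' inputs. So (6) with $\mathcal S=\{i\}$ gives $R_i\le\rho_i$ on $\mathcal F$. Equal time division shows that $(\rho_1,\dots,\rho_L)/L\in\mathcal P$, and therefore $\mathcal F\subseteq L\mathcal P$. The second inclusion in (3) follows from $\mathcal U(\alpha)\subseteq\alpha\mathcal F$ and $\mathcal U(\alpha)\subseteq\mathcal U(1)=\mathcal P$.

### B. The Adder Uplink

We show that $\mathcal F\subseteq\mathcal A$. This step is not new: it combines Willems' converse [7] with an evaluation of the Cover–Leung region, for which see [17]. We include it to account for the additional users.

Take a feedback code, and put $W'=(W_3,\dots,W_L)$ and $U_t=(W',X_1^{t-1},X_2^{t-1})$. Then $U_t$ determines $Y^{t-1}$. Once $W'$ and $Y^{t-1}$ are fixed, a value of $U_t$ imposes one condition on $W_1$ and a separate condition on $W_2$. So $X_{1t}$ and $X_{2t}$ are independent given $U_t$.

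Also, $U_t$ is a function of $(W_2,W',Y^{t-1})$. By (6),

$$nR_1'\le\sum_tH(X_{1t}|W_2,W',Y^{t-1})\le\sum_tH(X_{1t}|U_t),$$

and similarly for user 2. Since $L\ge3$, the set $\{1,2\}$ is a cut, and it gives $n(R'_1+R'_2)\le\sum_tH(X_{1t}+X_{2t})$. Absorbing a uniform time index into $U$, we obtain

$$R_i'\le H(X_i|U)\ \ (i=1,2),\qquad R_1'+R_2'\le H(X_1+X_2),$$

with $X_1$ and $X_2$ independent given $U$. The cut $\{j\}$ gives $R'_j\le\log|\mathcal X_j|$ for $j\ge3$.

Let $\beta_i=1-2\Pr\{X_i=1|U\}$, and define $\delta_i\le\frac12$ by $(1-2\delta_i)^2=\mathbb E\beta_i^2$. The function

$$s\mapsto h\Big(\frac{1-\sqrt s}2\Big)=1-\frac1{\ln2}\sum_{k\ge1}\frac{s^k}{2k(2k-1)}$$

is concave on $[0,1]$, so $H(X_i|U)\le h(\delta_i)$. Put $e'=\Pr\{X_1\ne X_2\}$. Then $H(X_1+X_2)\le g(e')$. The Cauchy–Schwarz inequality gives

$$1-2e'=\mathbb E[\beta_1\beta_2]\le(1-2\delta_1)(1-2\delta_2)=1-2e,$$

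so $e'\ge e$.

The function $g$ is concave, with its maximum at $1/3$. If $e\ge1/3$, then $g(e')\le g(e)$. Otherwise, increase $\delta_1$ and $\delta_2$ until $e=1/3$, after which the same inequality holds. In both cases $R'\in\mathcal A$. Since $\mathcal A$ is compact, $R\in\mathcal A$. ∎

## IV. Capacity Inner Bounds

### A. Codebook Generation and Decoding

A *frame* of length $m$ consists of independent finite random variables $V_1,\dots,V_L$, called seeds, words $\boldsymbol x_i(v_i)\in\mathcal X_i^m$, and a causal listening rule. Its record $Z$ and its number $K$ of heard slots are functions of the seeds. So a frame is itself a deterministic uplink. The next two lemmas adapt the two decoding steps of [10] to it.

**Lemma 1.** *Let $0<\alpha\le1$. Suppose that a frame has $\mathbb EK\le\alpha m$ and*

$$m\sum_{j\in\mathcal S}R_j\le H(Z|V_{(\mathcal S^c)})\quad\text{for every cut }\mathcal S.$$

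*Then $R\in\mathcal U(\alpha)$.*

*Proof.* Place $N=\lfloor(1-\eta)n/m\rfloor$ frames in $n$ slots. Give user $j$ a codebook of $\lceil2^{(1-\eta)NmR_j}\rceil$ sequences of $N$ seeds, all drawn independently from the law of $V_j$. Each user looks for the unique tuple of the other users' sequences that is jointly typical with its own sequence and the $N$ records.

A wrong tuple differs from the true one on a cut $\mathcal S$ whose users all have positive rates. For such a cut,

$$(1-\eta)m\sum_{j\in\mathcal S}R_j<H(Z|V_{(\mathcal S^c)})=I(V_{(\mathcal S)};Z|V_{(\mathcal S^c)}).$$

So the usual multiple-access union bound tends to zero.

Over the random codebooks, the number of heard slots is a sum of $N$ independent copies of $K$, with mean at most $(1-\eta)\alpha n$. It exceeds $\alpha n$ with vanishing probability. The relay stops listening when its budget runs out, and we count this as an error. Fix good codebooks and let $\eta\to0$. ∎

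**Lemma 2.** $\mathcal U(\alpha)\cap\mathcal D\subseteq\mathcal C(\alpha)$.

*Proof.* Let $R$ lie in the intersection, with $p(x_0)$ as in the definition of $\mathcal D$. Take an uplink code for $R$ with very small error probability. Keep random subsets of $\lceil2^{n(1-\eta)R_j}\rceil$ messages, which preserves the expected error probability. Assign to each possible record an independent length-$n$ word drawn i.i.d. from $p(x_0)$.

Use $B$ blocks, with fresh messages in the first $B-1$. In block $b+1$, the relay sends the word assigned to the record of block $b$. At most $\prod_{j\ne i}|\mathcal W_j|$ records are consistent with the message of user $i$. This number is either one or has an exponent strictly below $I(X_0;Y_i)$. So joint typicality identifies the record with high probability, and the user then applies its uplink decoder. The rate loss vanishes as $B\to\infty$ and $\eta\to0$. ∎

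Lemma 2 and Section III-A give $\mathcal C(\alpha)=\mathcal U(\alpha)\cap\mathcal D$. Taking $\beta=0$ in (1) gives

$$\theta\,\mathcal U(\alpha)\subseteq\mathcal U(\theta\alpha).\tag{7}$$

This proves $\alpha\mathcal P\subseteq\mathcal U(\alpha)$, which completes (2). It also proves the monotonicity in Theorem 1(a).

### B. Encoding for an Arbitrary Uplink

Let $R\in\mathcal F$. Take a feedback code of length $k\ge1/\eta$ as in Section III, and use its messages as seeds.

The frame has one slot for each string $s$ over $\mathcal Y$ of length less than $k$, with shorter strings first. Thus $m=\sum_{j=0}^{k-1}|\mathcal Y|^j$. In slot $s$, user $i$ sends the symbol that its feedback encoder would send after seeing the outputs $s$. This word depends only on $w_i$.

The relay first hears the slot of the empty string. After hearing $y$ in slot $s$, it sleeps until slot $sy$. It hears exactly $k$ slots, and the heard outputs are those of the feedback code. By (6) and Lemma 1,

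$$\frac km R'\in\mathcal U\Big(\frac km\Big).$$

Since $R'\to R$ as $\eta\to0$, this proves Theorem 1(a).

If $\mathcal F=\mathcal P$, then (2) gives $\mathcal U(\alpha)=\alpha\mathcal P$. Otherwise, there is a vector $\lambda$ with $\max_{\mathcal F}\lambda\cdot R>\max_{\mathcal P}\lambda\cdot R$. Define

$$\phi(\alpha)=\max_{R\in\mathcal U(\alpha)}\lambda\cdot R-\alpha\max_{R\in\mathcal P}\lambda\cdot R.$$

This function is concave by (1), and it vanishes at 0 and 1. By part (a), it is positive somewhere. It is therefore positive throughout $(0,1)$. The same argument applies to $u(\alpha)-\alpha c_P$. This completes the proof of Theorem 1. ∎

*Remark 2.* For $f=x_1x_2$, Schalkwijk's strategy [3] yields a short frame. Each user sends 100, 110 or 011, with probabilities $7/15$, $3/15$ and $5/15$. The relay always hears slot 1. It hears slot 2 if slot 1 gave 0, and slot 3 if the first two gave 0 and 1. Then

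$$\mathbb EK=1+\tfrac59+\tfrac{11}{45}=\tfrac95,\qquad H(Z|V_1)=H(Z|V_2)=h(\tfrac13)+\tfrac29h(\tfrac3{10})>1.114.$$

So $u(3/5)>0.3713$, whereas $\frac35c_P<0.3702$.

### C. Encoding for the Adder Uplink

The frame of Section IV-B has exponentially many slots. For the adder, we let users 1 and 2 apply the same linear map to their past symbols. As in Körner–Marton coding [18], the relay then knows the modulo-2 sum of the two results. It uses its choice of slot to cancel this sum.

*The frame.* Let $R\in\mathcal A$, with parameters $\delta_1,\delta_2$. There are $B$ blocks, each made of $N$ pairs of slots, so $m=2BN$. For $i=1,2$, the seed of user $i$ consists of vectors $V_i^{(1)},\dots,V_i^{(B)}\in\{0,1\}^N$ with i.i.d. Bernoulli($\delta_i$) entries. Put $V_i^{(0)}=0$ and $D^{(b)}=V_1^{(b)}\oplus V_2^{(b)}$. Let $G$ be an $N\times N$ matrix over $\mathbb F_2$, chosen below.

In slot $c\in\{0,1\}$ of pair $t$ of block $b$, users 1 and 2 send

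$$\big(GV_1^{(b-1)}\oplus V_1^{(b)}\big)_t\qquad\text{and}\qquad\big(GV_2^{(b-1)}\oplus V_2^{(b)}\big)_t\oplus c.$$

Each user $j\ge3$ draws a fresh uniform symbol for the pair and sends it in both slots.

*The listening rule.* Suppose that the relay knows $D^{(b-1)}$, as it does for $b=1$. In pair $t$, it hears only slot $c=(GD^{(b-1)})_t$. The two adder inputs in that slot are

$$\big(GV_1^{(b-1)}\oplus V_1^{(b)}\big)_t\qquad\text{and}\qquad\big(GV_1^{(b-1)}\oplus V_2^{(b)}\big)_t.$$

Their sum reveals $D_t^{(b)}$, so the rule can continue in the next block. Hence $K=m/2$.

Where $D_t^{(b)}=0$, the sum also reveals the common input. Let $\mathcal T_b=\{t:D_t^{(b)}=0\}$ and

$$O^{(b)}=\big(GV_1^{(b-1)}\oplus V_1^{(b)}\big)_{\mathcal T_b}.$$

Write $D$ and $O$ for the collections over all blocks. The record is equivalent to $(D,O,V_3,\dots,V_L)$.

*The entropies.* Either of the first two seeds, together with $D$, determines the other. Thus

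$$H(D,O|V_2)=BNh(\delta_1),\qquad H(D,O|V_1)=BNh(\delta_2).\tag{8}$$

It remains to bound $H(D,O)=BNh(e)+H(O|D)$. Given $D$, the vectors $V_1^{(b)}$ are independent, and $O^{(b+1)},\dots,O^{(B)}$ are functions of $V_1^{(b)},\dots,V_1^{(B)}$. The chain rule in reverse order gives

$$H(O|D)\ge\sum_{b=2}^BH\big(O^{(b)}\,\big|\,D,V_1^{(b)},\dots,V_1^{(B)}\big)=(B-1)\Theta(G),$$

where $\Theta(G)=H\big((GV_1^{(1)})_{\mathcal T_2}\,\big|\,D^{(1)},D^{(2)}\big)$.

Draw $G$ uniformly at random. Fix $D^{(1)}$ and $D^{(2)}$, and let $P$ be the conditional law of $V_1^{(1)}$. Two distinct vectors have the same image under $v\mapsto(Gv)_{\mathcal T_2}$ with probability $2^{-|\mathcal T_2|}$. So the total $P$-mass of the vectors that share the image of $v$ has mean at most $P(v)+2^{-|\mathcal T_2|}$. By Jensen's inequality,

$$\mathbb E_G\Theta(G)\ge\mathbb E\Big[-\log\big(P(V_1^{(1)})+2^{-|\mathcal T_2|}\big)\Big]\ge\mathbb E\min\big\{-\log P(V_1^{(1)}),|\mathcal T_2|\big\}-1.$$

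Both terms in the minimum are non-negative. Divided by $N$, they converge in probability to $h(\delta_1)+h(\delta_2)-h(e)$ and $1-e$, respectively. Fix a matrix $G$ that does at least as well as the average. Then, as $B,N\to\infty$,

$$\frac{H(D,O)}{BN}\ge\min\{h(\delta_1)+h(\delta_2),\,g(e)\}-o(1)\ge R_1+R_2-o(1).\tag{9}$$

Each user $j\ge3$ in a cut $\mathcal S$ adds $BN\log|\mathcal X_j|$ to $H(Z|V_{(\mathcal S^c)})$. By (8) and (9), the tuple $(1-\eta)R/2$ satisfies Lemma 1 with $\alpha=1/2$ when $B$ and $N$ are large. Hence $\frac12\mathcal A\subseteq\mathcal U(\frac12)$. For $\alpha\le1/2$, (7) and Section III now give

$$\alpha\mathcal A\subseteq\mathcal U(\alpha)\subseteq\alpha\mathcal F\subseteq\alpha\mathcal A.$$

Theorem 2 follows. ∎

### D. An Uplink with the Largest Gain

We use an uplink that passes its inputs only when user 1 guesses their color under a random coloring. Random erasure patterns were used in [19] to obtain large gains from encoder cooperation. Here the uplink also reports the color of the next inputs, which tells the relay when to listen. The coloring comes from the standard argument for two-source extractors [20].

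**Lemma 3.** *Fix $L\ge2$ and $\gamma>0$. Let $M$ be large, and put $\ell=\lceil\log^2M\rceil$. There is a coloring $\chi:[1:M]^L\to[1:L]$ with the following property. If $\mu_1,\dots,\mu_L$ are sub-probability measures on $[1:M]$, two of which are bounded pointwise by $1/\ell$, then for every color $c$,*

$$\sum_s\Big(\mathbf 1\{\chi(s)=c\}-\frac1L\Big)\prod_i\mu_i(s_i)\le\gamma.\tag{10}$$

*Proof.* The left side is linear in each $\mu_i$, so it suffices to check extreme points. For the two bounded measures, these are $\mathbf 1_E/\ell$ with $|E|\le\ell$. For the others, they are point masses and zero. There are at most $L^3(M+1)^{L+2\ell}$ cases.

Choose the colors independently and uniformly. In each case, the left side is $\ell^{-2}$ times a sum of at most $\ell^2$ independent centered indicators. By Hoeffding's inequality, it exceeds $\gamma$ with probability at most $\exp(-2\gamma^2\ell^2)$. The union bound tends to zero as $M\to\infty$. ∎

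Let user $i$ have input $(s_i,s_i')\in[1:M]^2$, and let user 1 also input a color $c$. With $s=(s_1,\dots,s_L)$ and $s'=(s'_1,\dots,s'_L)$, define

$$f=\begin{cases}(\chi(s'),\,s),&\chi(s)=c,\\(\chi(s'),\,\bot),&\text{otherwise.}\end{cases}$$

*Step 1: A lower bound on $u(1/L)$.* Let $s^{(1)},\dots,s^{(B)}$ be independent uniform tuples, whose $i$-th coordinates form the seed of user $i$. Let $s^{(0)}$ and $s^{(B+1)}$ be constants. The frame has groups $b=0,\dots,B$ of $L$ slots each. In slot $c$ of group $b$, user $i$ sends $(s_i^{(b)},s_i^{(b+1)})$, and user 1 adds the color $c$.

Knowing $\chi(s^{(b)})$, the relay hears only the slot with that color. It obtains $s^{(b)}$ and $\chi(s^{(b+1)})$, and can continue. Thus $K=m/L$, and the record determines all seeds. Lemma 1, with $B\to\infty$, gives

$$u(1/L)\ge\frac{\log M}{L}.\tag{11}$$

*Step 2: An upper bound on $c_P$.* Take any independent inputs. Let $S$ and $C$ be the random values of $s$ and $c$, and let $J=\mathbf 1\{\chi(S)=C\}$. For each $i$,

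$$H(Y|X_{(\{i\}^c)})\le\log(2L)+\Pr\{J=1\}H(S_i|S_1,\dots,S_{i-1},J=1).$$

Summing over $i$ gives

$$\sum_iH(Y|X_{(\{i\}^c)})\le L\log(2L)+\Pr\{J=1\}H(S|J=1).\tag{12}$$

The symbols $S_i$ are independent given $C$. Call a value of $S_i$ *light* if its probability given $C$ is at most $1/\ell$. Fewer than $\ell$ values are not light. Let $\Lambda$ be the set of users whose symbols are light. Given $(C,\Lambda)$, the tuple $S$ takes at most $\ell^LM^{|\Lambda|}$ values. Therefore

$$\Pr\{J=1\}H(S|J=1)\le\log(L2^L\ell^L)+\mathbb E\big[J\cdot|\Lambda|\big]\log M.\tag{13}$$

For any set $\lambda$ of at least two users, apply (10) to the conditional laws of the $S_i$, restricted to light values for $i\in\lambda$ and to the remaining values otherwise. This gives

$$\Pr\{J=1,\Lambda=\lambda|C\}\le\tfrac1L\Pr\{\Lambda=\lambda|C\}+\gamma.$$

So each such set contributes at most $\Pr\{\Lambda=\lambda\}+L\gamma$ to $\mathbb E[J\cdot|\Lambda|]$. A set with at most one user contributes at most $\Pr\{\Lambda=\lambda\}$. Hence $\mathbb E[J\cdot|\Lambda|]\le1+2^LL\gamma$.

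Combine (12) and (13), average over $Q$, and add the $L$ single-user constraints of $\mathcal P$. For fixed $L$, we get

$$Lc_P\le(1+2^LL\gamma)\log M+O(\log\log M).$$

Choose $\gamma$ small and then $M$ large. By (11), $u(1/L)\ge(1-\eta)c_P$, and $c_P\ge u(1/L)>0$. Inequality (4) follows by monotonicity for $\alpha\ge1/L$, and by (7) for $\alpha\le1/L$. Finally, (2) gives $c_F\ge Lu(1/L)$. This establishes Theorem 3. ∎

### E. Coding for the Half-Duplex Relay

We first show that (5) is achievable. Use the scheme of Lemma 2, with relay words of length $\lceil(1-\alpha)n\rceil$ drawn from a capacity-achieving input distribution. This distribution avoids $\circ$, since every input that it uses has divergence $d>0$ from $p(\cdot|\circ)$.

In each block, the relay follows its listening rule. It places the word for the previous block in the earliest unheard slots, and fills any other unheard slots with a fixed non-idle symbol. It does not listen in the last block.

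The users do not know these positions in advance, so they decode backward. Once a user knows the record of block $b+1$, it knows the schedule of that block. It can then extract and decode the word for block $b$. This achieves every rate below the right side of (5).

For the converse, take a code for the common rate $r$, and let $\beta n$ be its mean number of heard slots. Define $r'$ as in Section III. Every input satisfies $D(p(\cdot|x_0)\|p(\cdot|\circ))\le d$, and the divergence is zero for $x_0=\circ$. By (6),

$$n(L-1)r'\le\sum_t\mathbb E\,D\big(p(\cdot|X_{0t})\,\big\|\,p(\cdot|\circ)\big)\le n(1-\beta)d.$$

The code is also a frame, with the messages as seeds. So (6), data processing and Lemma 1 give $r'\le u(\beta)$. (If $\beta=0$, the record is constant and $r'=0$.) This proves (5).

The function $u$ is non-decreasing, and $u(\alpha)/\alpha$ is non-increasing and at most $c_F$. Hence $u$ is continuous. The maximum in (5) is attained at the unique $\alpha_d\in(0,1)$ with $(L-1)u(\alpha_d)=(1-\alpha_d)d$. It follows that

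$$\tau(d)=\frac{\alpha_d}{u(\alpha_d)}.$$

Since $\alpha_dc_P\le d/(L-1)$, we have $\alpha_d\to0$ as $d\to0$. Theorem 1 now gives both the limit and the strict inequality. For the adder uplink, $d\le(L-1)c_F$ implies $\alpha_d\le1/2$, and Theorem 2 applies. This proves Corollary 1. ∎

## V. Further Remarks

Single-letter noisy network coding [21] recovers the capacity region at $\alpha=1$, as noted in [10]. In that scheme, the switch is independent of the users' inputs given the time-sharing variable, so its uplink rates stay within $\alpha\mathcal P$. The gains above come from making the switch depend on the current inputs through past outputs. The users' symbols are independent in every slot, but they need not be independent given that the slot is heard.

Our schemes have the users transmit in slots that the relay ignores. This is free in the model of [10], where the users are full-duplex and have no input cost. The results do not cover half-duplex users or users with an average energy constraint. Corollary 1 also needs its assumption on the idle symbol, because on other downlinks the schedule can carry additional information.

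Two questions remain open. First, we have not found the capacity region of the adder uplink for $1/2<\alpha<1$. The identity $\mathcal U(\alpha)=\alpha\mathcal A$ must fail by $\alpha=0.95$, since $R_1+R_2\le3/2$ on $\mathcal P$. Second, the duty cycle in Section IV-B is exponentially small in the length of the feedback code. We do not know whether every deterministic uplink has $\mathcal U(\alpha)=\alpha\mathcal F$ for some $\alpha>0$.
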